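# Mixing times of backward and ancestor sampling in conditional SMC algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Backward sampling and ancestor sampling are often treated as two implementations of the same conditional sequential Monte Carlo (CSMC) kernel. In the framework of Finke, Johansen, Lee and Murray (2026), each is the time reversal of the other. We show that their worst-case mixing times can nevertheless be far apart. For finite models with $T$ time steps and $N$ particles: (a) if the potentials may depend on two consecutive states, $T\ge5$ and $N\ge56T$, either method can need $2^{T-4}$ iterations while the other needs at most $T+1$, under multinomial, stratified, systematic, residual or killing resampling; (b) if the potentials depend only on the current state and $T\ge3$, either method can need $T/(8N)$ iterations while the other needs at most five, under any scheme which leaves an equally weighted sample intact; (c) a weight-homogeneous scheme which depends only on the weights makes the two kernels equal in all two-step models of the latter kind if and only if its symmetrised offspring distribution is multinomial.

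## 1 Introduction

### 1.1 Backward and ancestor sampling

A CSMC algorithm (Andrieu et al., 2010) updates a reference path by running a particle filter around it and selecting a new path from the particles. The basic version, *ancestor tracing* (AT), returns the lineage of one terminal particle. Two modifications are widely used against path degeneracy. *Backward sampling* (BS; Whiteley, 2010) redraws the parents of the selected path after the filter has run. *Ancestor sampling* (AS; Lindsten et al., 2014) redraws the parents of the reference path while it runs.

Finke et al. (2026) treat both for every properly weighted and persistent resampling scheme. Their proof of invariance, based on an idea from Finke (2015), exhibits the two kernels as adjoints. The kernels therefore share their eigenvalues and all their stationary autocorrelations. We ask whether this duality can be improved to equality of the kernels, or at least to comparability of their mixing times.

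### 1.2 Existing results

Suppose that resampling is multinomial and that each potential depends only on the current state. Then BS and AS induce the same kernel (Lindsten et al., 2014). This kernel is reversible and at least as efficient as AT (Chopin and Singh, 2015). Under strong mixing assumptions, and with enough particles, its mixing time is $O(\log T)$ (Karjalainen et al., 2025), improving the $O(T)$ bound of Lee et al. (2020). Karjalainen et al. also give a matching logarithmic lower bound.

For other resampling schemes, Karppinen et al. (2023) and Finke et al. (2026) establish validity. We know of no earlier result which separates the mixing times of BS and AS.

Some related phenomena are known. A Markov chain can mix much more slowly than its time reversal, as the winning-streak chain shows (Levin and Peres, 2017). The scan order of a Gibbs sampler can change its mixing time by polynomial factors (He et al., 2016). We borrow the idea of building an exponentially long improving path from the study of local search (Klee and Minty, 1972; Kaznatcheev et al., 2020).

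### 1.3 Contributions

1. Section 2 shows that equality of the two kernels characterises multinomial resampling, in the sense of (c) above (Proposition 2).
2. Section 3 gives separations of order $T/N$, in both directions, on two or three states (Proposition 3). They apply to systematic resampling, for example, in models where multinomial resampling would make the kernels equal. Plain AT mixes within five iterations in both models.
3. Section 4 contains our main result, an exponential separation in both directions (Proposition 4). It uses potentials which depend on two consecutive states and a number of particles at least proportional to $T$. It covers five standard schemes, including multinomial resampling.

### 1.4 Notation

We write $[N]=\{1,\dots,N\}$. A *model* consists of transition probabilities $M_t$ and positive potentials $G_t$ on a finite state space. Its target is
$$
\pi(x_{1:T})=\frac1{\mathcal Z}\prod_{t=1}^TG_t(x_{t-1},x_t)M_t(x_t|x_{t-1}),
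$$
where $x_0$ is ignored. The model has *state potentials* if each $G_t$ depends only on $x_t$.

Paths always lie in the support of $\pi$, and $\pi_{\min}$ is the least probability of a path. The mixing time of a $\pi$-invariant kernel $P$ is
$$
\tau(P)=\min\{j:\max_x\|P^j(x,\cdot)-\pi\|_{\rm TV}\le1/4\}.
$$

## 2 Framework

### 2.1 Algorithms

We use $N\ge2$ particles and a properly weighted, persistent resampling scheme in the sense of Finke et al. (2026). Given normalised weights $W^{1:N}$, the scheme draws ancestor indices and auxiliary variables $(\mathbf A,U)\sim\rho$ and assigns new weights $\tilde w^{1:N}$. Conditional resampling given a parent $a$ draws $(K,\mathbf A,U)$ from
$$
\rho(\mathbf a,\mathrm du)\,\mathbf 1\{a^k=a\}\,\tilde w^k/W^a. \tag{1}
$$
A *weight-homogeneous* scheme has $\tilde w^k=1/N$ and gives particle $n$ an expected $NW^n$ offspring.

The backward kernel is
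$$
B_t(n|x)\propto W_t^n\,G_{t+1}(X_t^n,x)\,M_{t+1}(x|X_t^n),\qquad W_t^n=w_t^n\Big/\sum_mw_t^m .
$$

**Algorithm 1 (CSMC with reference path $x_{1:T}$).**

1. Draw $K_1$ uniformly from $[N]$. Set $X_1^{K_1}=x_1$, draw the other particles from $M_1$, and set $w_1^n=G_1(X_1^n)/N$.
2. For $t=2,\dots,T$:
   - Set $a=K_{t-1}$ (AT, BS) or draw $a\sim B_{t-1}(\cdot|x_t)$ (AS).
   - Draw $(K_t,\mathbf A_{t-1},U_{t-1})$ from (1), using the weights $W_{t-1}^{1:N}$.
   - Set $X_t^{K_t}=x_t$ and draw $X_t^n\sim M_t(\cdot|X_{t-1}^{A_{t-1}^n})$ for $n\ne K_t$.
   - Set $w_t^n=\tilde w_{t-1}^nG_t(X_{t-1}^{A_{t-1}^n},X_t^n)$.
3. Draw $L_T$ with probabilities $W_T^{1:N}$. For $t=T-1,\dots,1$, set $L_t=A_t^{L_{t+1}}$ (AT, AS) or draw $L_t\sim B_t(\cdot|X_{t+1}^{L_{t+1}})$ (BS).
4. Return $(X_1^{L_1},\dots,X_T^{L_T})$.

We call particle $K_t$ the *reference particle* and the others *free*. The three kernels are $P_{\rm AT}$, $P_{\rm BS}$ and $P_{\rm AS}$.

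**Remark 1 (order of the draws).** The AS algorithm printed in Appendix D of Finke et al. (2026) draws $(K_t,U_{t-1})$ given $K_{t-1}$, before the new parent. Algorithm 1 conditions on the new parent instead. The two agree for multinomial resampling, but in general the latter order is needed.

To see this, take trivial resampling, $T=N=2$, a deterministic first state and a non-constant $G_2$. Under the printed order, the reference particle receives weight zero with probability $1/2$. The kernel is then the average of a $\pi$-invariant kernel and an independent draw from $M_2$, so it is not $\pi$-invariant.

### 2.2 Duality

The next lemma is the duality of Finke (2015) and Finke et al. (2026). In view of Remark 1, Appendix A includes a proof.

**Lemma 1.** *All three kernels are $\pi$-invariant, and $\pi(x)P_{\rm BS}(x,x')=\pi(x')P_{\rm AS}(x',x)$.*

A standard argument now limits any separation.

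**Proposition 1.** *If $\{P,Q\}=\{P_{\rm BS},P_{\rm AS}\}$, then $\tau(P)\le\tau(Q)\lceil\log_2(2/\pi_{\min})\rceil$.*

**Proof.** The density of $P^j(x,\cdot)$ with respect to $\pi$ is $Q^j\mathbf 1_{\{x\}}/\pi(x)$. Every $\tau(Q)$ applications of $Q$ at least halve the oscillation of a function. For $j=i\,\tau(Q)$, the density is therefore within $2^{-i}/\pi_{\min}$ of its mean, which is one. ∎

### 2.3 Equality of the two kernels

Consider a weight-homogeneous scheme which depends only on the weights. Its *symmetrised offspring distribution* $q(\cdot|W)$ is the law of the offspring counts of particles $1,\dots,N$ when they are passed to the scheme in uniformly random order. The following result is proved in Appendix A.

**Proposition 2.** *For such a scheme, $P_{\rm BS}=P_{\rm AS}$ in every model with $T=2$ and state potentials if and only if $q(\cdot|W)$ is the multinomial distribution with parameters $(N,W)$ for every strictly positive $W$.*

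By Lemma 1, the same condition characterises reversibility of either kernel in these models.

## 3 Linear separation with state potentials

**Definition 1 (idle scheme).** A scheme is *idle* if, whenever the weights are equal, $\mathbf A$ is almost surely a permutation of $[N]$ and the new weights equal $1/N$.

Stratified, systematic, residual, killing and trivial resampling are idle. Randomly permuting or shifting the ancestor indices preserves this property. By (1), conditional resampling at equal weights then also gives each particle exactly one child.

**Example 1.** The states are $0$ and $1$, and all potentials equal one. Both $M_1$ and $M_t(\cdot|1)$ are uniform, and $0$ is absorbing.

**Example 2.** The states are $0$, $1$ and an absorbing state $\dagger$. With $\varepsilon=T^{-2}$,
$$
M_1=M_t(\cdot|0)=(1-\varepsilon)\delta_0+\varepsilon\delta_1,\qquad M_t(\cdot|1)=(1-\varepsilon)\delta_\dagger+\varepsilon\delta_1 .
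$$
All potentials equal one, except that $G_T(\dagger)=\varepsilon$.

**Proposition 3.** *Let $T\ge3$ and let the scheme be idle.*

1. *In Example 1, $\tau(P_{\rm AT}),\tau(P_{\rm AS})\le5$ and $\tau(P_{\rm BS})\ge T/(8(N-1))$.*
2. *In Example 2, $\tau(P_{\rm AT}),\tau(P_{\rm BS})\le4$ and $\tau(P_{\rm AS})\ge T/(8(N-1))$.*

**Proof.** In both examples, every resampling step sees equal weights.

*Part 1.* Under AT and AS, the terminal lineages start from distinct particles and one lineage is selected uniformly. The output thus starts in $0$, and is the zero path, with probability at least $(N-1)/(2N)\ge1/4$. This minorisation gives the upper bounds, since $(3/4)^5<1/4$.

For BS, identify a path with its number $\ell$ of leading ones. At each time $t\le\ell$, some particle is in state $1$. If the backward pass has not yet selected a $1$, it does so at time $t$ with probability at least $1/(2N-1)$. It then selects ones at all earlier times. Hence the expected decrease of $\ell$ in one iteration is at most $2(N-1)$.

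Start from $\ell=T$. By Markov's inequality, $\ell\le1$ after $j$ iterations has probability at most $2(N-1)j/(T-1)$. Since $\pi(\ell\le1)=3/4$, mixing requires $j\ge(T-1)/(4(N-1))$, which implies the claim.

*Part 2.* Under AT and BS, the free lineages are $N-1$ independent draws from the prior chain. Each is the zero path with probability $(1-\varepsilon)^T\ge2/3$, and then has terminal weight at least $1/N$. Only the zero path ends in $0$, so it is returned with probability at least $1/3$. This gives the upper bounds, since $(2/3)^4<1/4$.

For AS, let the reference path consist of $T-\ell$ zeros followed by $\ell\ge1$ ones. Suppose that no free particle moves to $1$. When the run of ones begins, $N-1$ particles are in state $0$.

While $i$ particles are in state $0$, the next reference state takes one of them as its parent with probability $i/(i+1)$, because $M_t(1|0)=M_t(1|1)$. It then becomes that particle's only child, and the child of the previous reference particle moves to $\dagger$. Thus $i$ decreases by one.

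The number $D$ of steps needed to reach $i=0$ is a sum of $N-1$ geometric variables, each with mean at most $2$. If $D<\ell$, all free terminal particles are in $\dagger$. With probability at least $1-(N-1)\varepsilon$, the output then has the same form as the input, with $\ell-D$ ones.

Start from $\ell=T$. By Markov's inequality and a union bound, the path fails to end in $1$ after $j$ iterations with probability at most
$$
\frac{2(N-1)j}T+j(N-1)(T+1)\varepsilon\le\frac{4(N-1)j}T .
$$
Since $\pi(x_T=1)\le\varepsilon/(1-\varepsilon)^T<1/4$, the claim follows. ∎

In Example 1, $\pi_{\min}=2^{-T}$. So Proposition 1 is attained up to a constant factor for each fixed $N$. In Example 2, $\pi_{\min}\ge\varepsilon^{T+1}$, and it is attained up to a factor of order $\log T$.

## 4 Exponential separation

**Proposition 4.** *Let $T\ge5$ and $b\ge2$ be integers and let $N\ge40\,bT\log b$. Use multinomial, stratified, systematic, residual or killing resampling at every step. There are two finite models, depending on $(T,b,N)$ and with potentials $G_t(x_{t-1},x_t)$, such that*

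1. *in Model I, $\tau(P_{\rm AS})\le T+1$ and $\tau(P_{\rm BS})\ge b^{T-3}$;*
2. *in Model II, $\tau(P_{\rm BS})\le2$ and $\tau(P_{\rm AS})\ge b^{T-4}$.*

The choice $b=2$ is available whenever $N\ge56T$. For fixed $T$ and large $N$, both ratios can be made at least of order $(N/\log N)^{T-4}$.

In both models, the target concentrates on a path through an absorbing state $\star$. Paths which avoid $\star$ store a counter. Under the slow kernel, resampling keeps eliminating the particles in $\star$ while the chain passes through the values of the counter one by one. Under the fast kernel, some of these particles soon survive.

### 4.1 The models

We call each permitted transition an *edge*. An edge has an integer *cost* $\gamma$, and its potential is $\varepsilon^\gamma$. It is either *hidden* or *visible*. Each hidden edge has transition probability $\varepsilon$, and the visible edges out of a state share the remaining probability equally. The small parameter $\varepsilon>0$ is chosen last. Constants in $O(\varepsilon)$ may depend on $(T,b,N)$.

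Set $(d,\sigma)=(T-2,1)$ in Model I and $(d,\sigma)=(T-3,-1)$ in Model II. Let
$$
C=b^{d-1},\qquad\Gamma=2d+2C .
$$
A counter value $c\in\{0,\dots,C-1\}$ is represented at times $t\le d$ by the states
$$
r_t(c)=\bigl(\lfloor c/b^{d-t}\rfloor,\ c\bmod2\bigr).
$$
We identify $r_d(c)$ with $c$. At time $1$ there are two states, $(0,0)$ and $(0,1)$, with $M_1$ uniform and $G_1\equiv1$. The edges are as follows.

| Arrival time | Edge | Type | Cost |
|---|---|---|---|
| $2\le t\le d$ | $r_{t-1}(c)\to r_t(c)$ | hidden | $0$ |
| | $r_{t-1}(c)\to r_t(c+1)$ | visible | $2t$ |
| | $r_{t-1}(c)\to\star$ | visible | $1+(c\bmod2)$ |
| $T-2$ (Model II only) | $c\to c$ | visible | $-\Gamma c$ |
| | $c\to c-1$ | hidden | $-\Gamma c+1$ |
| | $c\to\star$ | visible | $1$ |
| $T-1$ | $c\to c$ | hidden | $2\sigma c$ |
| | $c\to c+1$ | visible | $\Gamma$ |
| | $c\to\star$ | visible | $2\sigma c+1$, or $2\sigma c-1$ if $c=C-1$ |
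| $T$ | $c\to c$ | hidden | $-2\Gamma c$ |
| | $c\to c+1$ | visible | $-2\Gamma c-1$ |
| $3\le t\le T$ | $\star\to\star$ | visible | $-\Lambda$ |

Edges leading to a counter value outside $\{0,\dots,C-1\}$ are omitted, except for $C-1\to C$ at time $T$. The parity coordinate keeps the first two types of edge distinct. Each state has at most $b$ hidden and at most $b+2$ visible outgoing edges.

Let $\Lambda=4T(\gamma_{\max}+1)$, where $\gamma_{\max}$ is the largest absolute value of the other costs. The unnormalised mass of a path is of order $\varepsilon^k$, where $k$ is its total cost plus its number of hidden edges. This exponent has the unique minimiser
$$
x^\star=((0,0),\star,\dots,\star),\qquad\text{so that}\quad\pi(x^\star)=1-O(\varepsilon). \tag{2}
$$

### 4.2 Behaviour of one iteration

The *cost of a particle* is the cost of the edge from its parent, or zero at time $1$. The five schemes are weight-homogeneous, so weights are proportional to $\varepsilon^{\rm cost}$. The particles of least cost at a given time are the *leaders*.

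The *score* of a particle as a parent for a state $x$ is its own cost, plus the cost of its edge to $x$, plus one if that edge is hidden. Up to bounded factors, its probability under the backward kernel is proportional to $\varepsilon^{\rm score}$.

**Definition 2 (regular iteration).** An iteration is *regular* if the following hold.

- **(R1)** No free particle arrives along a hidden edge.
- **(R2)** $L_T$ is a leader, and every draw from a backward kernel has least score.
- **(R3)** At each time $t\ge2$, at least $N/2$ free particles have a leader as parent. All of them do if there is only one leader at time $t-1$, or if the parent of the reference particle is a leader.
- **(R4)** Both states occur at time $1$, and every state which a visible edge can reach at time $2$ is occupied by a free particle. The state $\star$ occurs at all times $2,\dots,T-1$. For $t\ge3$, if the leaders at time $t-1$ share a state, their free children use every visible edge out of it.

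The next lemma is proved in Appendix B.

**Lemma 2.** *From any reference path, an iteration of BS or AS is regular with probability at least $1-b^{-T}/8-O(\varepsilon)$.*

We say that an iteration *escapes* if its output ends in $\star$.

**Lemma 3.** *In a regular iteration of BS or AS, the following hold.*

1. *If all leaders at some time are in $\star$, the iteration escapes. This happens whenever the reference path ends in $\star$.*
2. *Let $2\le t\le d$. If the reference particle arrives along hidden edges at times $2,\dots,t$, it is the only leader at time $t$. Otherwise the iteration escapes.*
3. *Let $t<d$. If the state $r_t(c)$ occurs at time $t$, a parent drawn for $r_{t+1}(c)$ is a particle of least cost among those in state $r_t(c)$.*
4. *Let $c\le C-2$. Suppose that the leaders at time $T-2$ are in state $c$, and that the reference particle at time $T-1$ is in state $c$ and has a leader as parent. Then it is the only leader, and all free particles at time $T$ are in state $c+1$. A parent drawn for the terminal state $c+1$ is a free particle in state $c+1$.*

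**Proof.**

1. By (R3), some particle at the next time uses the edge $\star\to\star$, which is cheaper than every other edge. So the leaders remain in $\star$ until time $T$. A reference path ending in $\star$ must use this edge at time $T$.

2. We use induction on $t$. If the reference particle has used hidden edges so far, no free particle has a parent in $\star$, by (R3). Free particles then cost $1$ or $2$ if they are in $\star$, and $2t\ge4$ otherwise. A hidden edge gives the reference particle cost $0$. If it uses any other edge, the leaders are in $\star$, by (R4).

3. A particle in state $r_t(c)$ has score at most $2t+1$. Any other possible parent uses a visible edge and has score at least $2t+2$.

4. At time $T-1$, the reference particle costs $2\sigma c$, while free particles cost $2\sigma c+1$ or $\Gamma$. So it is the only leader, and its only visible edge leads to $c+1$. By (R4), a free particle in state $c+1$ exists at time $T-1$. Its score as a parent for $c+1$ is $\Gamma-2\Gamma(c+1)+1$. The reference particle has the larger score $2\sigma c-2\Gamma c-1$, because $\Gamma>2c+2$. ∎

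### 4.3 Proof of Proposition 4

We follow each chain for at most $b^T$ iterations. By Lemma 2, they are all regular with probability at least $7/8-O(\varepsilon)$. By (2), it is enough to prove two claims about regular iterations and then take $\varepsilon$ small:

- the fast chain is at $x^\star$ after the stated number of iterations, from any start;
- the slow chain avoids $\star$ for $C-1$ iterations, from some start.

All iterations below are regular.

#### Model I: backward sampling is slow

Let $x(c)=(r_1(c),\dots,r_d(c),c,c)$ with $c\le C-2$. We show that BS maps $x(c)$ to $x(c+1)$.

By Lemma 3(2) and 3(4), the reference particle is the only leader at times $2,\dots,T-1$. By (R4), the state $r_t(c+1)$ occurs at every time $t\le d$.

At time $T$, the free particles cost one less than the reference particle, so state $c+1$ is selected. By Lemma 3(4), state $c+1$ is also selected at time $T-1$.

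At time $d$, a free particle in state $c+1$ has score $2d+2(c+1)+1<\Gamma$. Any parent in state $c$ has score at least $\Gamma$. So $r_d(c+1)$ is selected, and Lemma 3(3) gives the rest of $x(c+1)$.

Starting from $x(0)$, the chain therefore avoids $\star$ for $C-1$ iterations.

#### Model I: ancestor sampling is fast

Consider an iteration which does not escape. By Lemma 3(1) and 3(2), the reference path avoids $\star$ and the reference particle is the only leader at time $d$. Write the last three reference states as $(c,v,z)$. Then $v\in\{c,c+1\}$ and $z\in\{v,v+1\}$.

At time $T-1$, the reference particle costs $2v$ or $\Gamma$, whichever parent it draws. Some particle in $\star$ costs $2c+1$, or $2c-1$ if $c=C-1$. Since the iteration does not escape, we must have $v=c\le C-2$.

The reference particle at time $d$ has score $2c+1$ as a parent for $v$, which is the least score. Hence Lemma 3(4) applies, and there are two cases.

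- If $z=c$, a free terminal particle is selected. The output ends in $(c,c,c+1)$.
- If $z=c+1$, the terminal reference particle draws a free parent in state $c+1$. It then costs $-2\Gamma(c+1)$ and is selected. The output ends in $(c,c+1,c+1)$.

The last ending violates $v=c$. So one of any three consecutive iterations escapes.

After an escape, the path first enters $\star$ at some time $s\le T-1$. If $s\ge3$, the reference particle at time $s$ draws a parent in $\star$, by (R4) and the choice of $\Lambda$. All leaders at time $s$ then have a parent in $\star$. The next reference particle draws one of these leaders as its parent, so all later lineages pass through them, by (R3). Thus $s$ decreases.

If $s=2$, the reference particle draws a parent in state $(0,0)$, and the same argument gives the output $x^\star$. The chain therefore reaches $x^\star$ within $3+(T-3)+1=T+1$ iterations and stays there.

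#### Model II: backward sampling is fast

An escaping iteration returns $x^\star$. Indeed, by (R4) and the choice of $\Lambda$, the backward pass selects $\star$ down to time $2$, and it then selects $(0,0)$.

Consider an iteration which does not escape. As before, the reference path avoids $\star$ and the reference particle is the only leader at time $d$. Write the last four reference states as $(c,y,v,z)$. Then $y\in\{c,c-1\}$ and $v\in\{y,y+1\}$.

The leaders at time $T-2$ are in state $c$. So some particle in $\star$ at time $T-1$ costs $-2c+1$, or $-2c-1$ if $c=C-1$. Free particles outside $\star$ cost $\Gamma$. The reference particle costs $-2y$ if $v=y$, and $\Gamma$ otherwise. Since the iteration does not escape,
$$
v=y=c\le C-2. \tag{3}
$$

By Lemma 3(4), state $c+1$ is selected at times $T$ and $T-1$. Only $c$ and $\star$ occur at time $T-2$, so $c$ is selected there. The output violates (3), and the next iteration escapes. Hence the chain is at $x^\star$ after two iterations.

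#### Model II: ancestor sampling is slow

For $t\in[d+1]$, put
$$
c_t(j)=\max\{0,\lceil(j+t-d)/2\rceil\}.
$$
Let $y^j$ be the path with state $r_t(c_t(j))$ at each time $t\le d$, and whose states at times $d,\dots,T$ are
$$
(c,\,c,\,c,\,c+1)\ \text{ if }j=2c,\qquad(c+1,\,c,\,c+1,\,c+1)\ \text{ if }j=2c+1 .
$$
We show that AS maps $y^j$ to $y^{j+1}$ for $0\le j\le2C-4$. This suffices, because $2C-3\ge C-1$.

Fix $j$ and write $c_t=c_t(j)$. Call $t\le d$ a *step* if $c_{t+1}=c_t+1$. Steps are never adjacent, $d$ is a step exactly when $j$ is even, and $c_t(j+1)=c_{t+1}$.

*Times up to $d$.* If $t\ge2$ is a step, then $c_{t-1}=c_t$. So a visible edge leads from the previous reference state to $r_t(c_t+1)$. Induction using (R4) and Lemma 3(2)–(3) now gives three facts:

- the state $r_t(c_{t+1})$ occurs at each time $t\le d$;
- the reference particle is the only leader at times $2,\dots,d$;
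- for $t<d$, the reference particle at time $t+1$ draws a parent in state $r_t(c_{t+1})$.

For $t\ge2$, this parent is free if $t$ is a step, and is the reference particle otherwise.

*Later times, $j=2c$.* As a parent for state $c$ at time $T-2$, a free particle in state $c+1$ has score $2d-\Gamma(c+1)+2$. Parents in state $c$ have the larger score $-\Gamma c$ or more. The reference particle therefore draws the former, costs $-\Gamma(c+1)+1$, and is the only leader.

It is then drawn as the parent of the next reference particle, so Lemma 3(4) applies. The terminal reference particle draws a free parent in state $c+1$ and is selected. The output ends in $(c+1,c,c+1,c+1)$ and passes through a free particle at time $d$.

*Later times, $j=2c+1$.* At time $T-2$, the free particles in state $c+1$ cost $-\Gamma(c+1)$. The reference particle costs more, whichever parent it draws, so they are the leaders. The next reference particle is in state $c+1$ and draws one of them as its parent.

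Lemma 3(4) applies with $c+1$ in place of $c$, and a free terminal particle in state $c+2$ is selected. The output ends in $(c+1,c+1,c+1,c+2)$ and passes through the reference particle at time $d$.

*Tracing the output back.* In both cases, the output passes through a free particle at time $d$ exactly when $d$ is a step. A free particle at a step $t\ge2$ has a parent in state $r_{t-1}(c_{t-1})$, which is the reference particle if $t\ge3$. Moreover, $t-1$ is not a step. The parents of the reference particles were identified above. By downward induction, the output is in state $r_t(c_{t+1})$ at every time $t\le d$. It therefore equals $y^{j+1}$. ∎

## 5 Discussion

Duality makes backward and ancestor sampling equally efficient in stationarity. It does not give them comparable burn-in, and neither method is always the safer choice. A mixing-time bound for one of them needs a separate argument before it is applied to the other, unless the kernels are known to coincide.

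Our lower bounds concern worst-case initial paths. The models of Section 4 are artificial, and some of their paths have probabilities which are doubly exponentially small in $T$. Proposition 1 shows that this is unavoidable for an exponential separation. We do not know whether such a separation is possible with a fixed number of particles, or with state potentials and systematic resampling.

## Appendix A Proofs for Section 2

### A.1 Proof of Lemma 1

Let $\zeta$ collect all particles, ancestor indices and auxiliary variables. Let $S$ be its law under unconditional SMC, and put $\widehat{\mathcal Z}=\prod_t\sum_nw_t^n$. Let $\alpha(\cdot|\zeta)$ and $\beta(\cdot|\zeta)$ be the laws of $L_{1:T}$ obtained by tracing ancestors and by backward sampling, respectively.

Draw the reference path from $\pi$ and write $x_t=X_t^{k_t}$. By (1), under AT and BS the pair $(\zeta,K_{1:T})$ has the following density with respect to $S$ and counting measure:
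$$
\frac{w_1^{k_1}}{\mathcal Z}\prod_{t=2}^T\frac{w_t^{k_t}}{W_{t-1}^{k_{t-1}}}\mathbf 1\{A_{t-1}^{k_t}=k_{t-1}\}=\frac{\widehat{\mathcal Z}}{\mathcal Z}\,\alpha(k_{1:T}|\zeta).
$$
Under AS, with $a=A_{t-1}^{k_t}$, the factor for time $t$ becomes
$$
\frac{G_t(x_{t-1},x_t)M_t(x_t|x_{t-1})\,B_{t-1}(a|x_t)\,\tilde w_{t-1}^{k_t}}{W_{t-1}^a\,M_t(x_t|X_{t-1}^a)}=\frac{w_t^{k_t}}{W_{t-1}^{k_{t-1}}}\,B_{t-1}(k_{t-1}|x_t).
$$
The density is then $(\widehat{\mathcal Z}/\mathcal Z)\,\beta(k_{1:T}|\zeta)$.

Thus $\zeta$ has the same law in all three algorithms. Given $\zeta$, the input and output indices have joint law $\alpha\otimes\alpha$ under AT, $\alpha\otimes\beta$ under BS, and $\beta\otimes\alpha$ under AS. Exchanging input and output proves the claims. ∎

### A.2 Proof of Proposition 2

The initial particles are in uniformly random order. Average over this order. If the terminal reference particle has parent $a$, then by (1) the numbers $r=r^{1:N}$ of free children have law
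$$
q_a(r|W)=q(r+e_a|W)\,\frac{r^a+1}{NW^a}, \tag{4}
$$
where $e_a$ is the $a$th unit vector. For $T=2$, both kernels therefore depend on the scheme only through $q$.

*Sufficiency.* If $q$ is multinomial, we may use multinomial resampling. The particle states then have the same joint law under BS and AS. Under AS and given these states, the parent of each terminal particle $n$ has law $B_1(\cdot|X_2^n)$. This holds by Bayes' rule for free particles and by construction for the reference particle. The terminal weights do not depend on the parents, so the kernels agree, as in Lindsten et al. (2014).

*Necessity.* Fix a strictly positive $W$. On the state space $[N]\cup\{\circ\}$, take
$$
M_1(n)=p_n,\quad G_1(n)=W^n,\quad M_2(\cdot|n)=(1-\eta)\delta_n+\eta\delta_\circ,\quad G_2(n)=g_n,\quad G_2(\circ)=s .
$$
Here $p$ is a positive probability vector, $s>0$, and $g_n$ is the $n$th power of $N$. For $y\in[N]^N$, let $W(y)$ be the normalised weights of initial particles in states $y$, and put
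$$
\Phi(y,i)=\sum_rq_i(r|W(y))\,\frac{s}{s+\sum_nr^ng_{y^n}} .
$$

Start both kernels from $(a,\circ)$ and equate the probabilities that the output ends in $\circ$. Letting $\eta\downarrow0$ gives
$$
\mathbb E\Bigl[\Phi(Y,1)-\sum_iW^i(Y)\Phi(Y,i)\Bigr]=0,
$$
where $Y^1=a$ and $Y^2,\dots,Y^N$ are independent with law $p$.

The left-hand side is a homogeneous polynomial in $p$ which vanishes on the open simplex, so all its coefficients vanish. Take the coefficient of $\prod_{n\ne a}p_n$. Since $q$ is equivariant under permutations, we obtain, with $\iota=(1,\dots,N)$,
$$
\Phi(\iota,a)=\sum_iW^i\Phi(\iota,i).
$$
Hence $\Phi(\iota,a)$ does not depend on $a$, for any $s>0$.

The entries of $r$ are at most $N-1$, so the numbers $\sum_nr^ng_n$ are distinct for distinct $r$. Uniqueness of partial fractions in $s$ shows that $q_a(\cdot|W)$ does not depend on $a$. By (4), the quantity
$$
q(o|W)\prod_n\frac{o^n!}{(W^n)^{o^n}}
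$$
is unchanged when one unit moves between two coordinates of $o$. It is therefore constant, and $q(\cdot|W)$ is multinomial. ∎

## Appendix B Proof of Lemma 2

Conditions (R1) and (R2) fail with probability $O(\varepsilon)$, because costs and scores are integers.

*Condition (R3).* The leaders have equal weights of at least $1/N$. The other particles have total weight $O(\varepsilon)$, so their expected number of offspring under $\rho$ is $O(\varepsilon)$.

If the parent of the reference particle is a leader, the law of $\mathbf A$ under (1) has density at most $N$ with respect to $\rho$. All parents are then leaders with probability $1-O(\varepsilon)$.

Suppose instead that this parent is not a leader, so that there are $k<N$ leaders.

- For multinomial, stratified and killing resampling, the ancestor indices are independent under $\rho$. Given $K$, the free indices keep their marginal laws. So they all point to leaders with probability $1-O(\varepsilon)$.
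- For systematic and residual resampling, particle $n$ has at least $\lfloor NW^n\rfloor$ children. For small $\varepsilon$, each leader therefore has at least $\lceil N/k\rceil-1\ge N/(2k)$ children, all of them free. If $k=1$, this accounts for all $N-1$ free particles.

*Condition (R4).* For small $\varepsilon$, every visible edge has probability at least $1/(3b)$. Note also that $N\ge30$.

By Hoeffding's inequality, a given state has fewer than $N/4+1$ particles at time $1$ with probability at most $e^{-2N/25}$. Suppose that both states have at least this many.

The initial weights are equal, so the first resampling step is either multinomial or a permutation. In both cases, a given visible edge into time $2$ is used by no free particle with probability at most $e^{-(N-1)/(12b)}$.

At each later time, given (R3) for that resampling step, every requirement in (R4) has at least $N/2$ independent chances of being met. Each chance succeeds with probability at least $1/(3b)$.

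There are at most $3bT$ requirements in total, and each of the above failure probabilities is at most $e^{-N/(13b)}\le b^{-3T}$. Their sum is at most $3bT\,b^{-3T}\le b^{-T}/8$, because $T\ge5$ and $b\ge2$. ∎
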